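# Building Block Theorems for Genetic Programming with One-point Crossover on Additive Fitness Functions

Claude

*Autonomous unpublished manuscript*

**Keywords:** genetic programming, building block hypothesis, one-point crossover, runtime analysis, decision trees

## Abstract

Poli and Langdon suggested that the building block hypothesis might hold for genetic programming (GP) with one-point crossover and point mutation. We show that, when fitness is a sum of contributions of building blocks, the answer depends on selection.

Suppose that the contribution of a node is determined by its label and its place in the tree, and that two offspring replace their parents exactly when the better offspring beats both parents. Then, from any initial population, GP finds the best program that its operators could ever construct. The expected time is polynomial in the total size of the population, the number of primitives and the number of bits in the (integer) fitness values. The same goal is reached for overlapping blocks, in time polynomial in the number of blocks and of bits, if GP keeps the best instance of each block. With a suitable initial population, either rule finds a most accurate decision tree of depth $d$ for any $m$ examples with $n$ Boolean attributes in $n^{O(d)}\log m$ fitness evaluations. For this application the first rule uses the strict variant of one-point crossover.

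We also construct an additive classification problem and a random initialisation on which the first rule succeeds in polynomial time while generational GP, with overwhelming probability, never finds the optimum. This holds for all populations up to a stretched-exponential size and all fitness-monotone selection schemes above a small minimum pressure.

## 1 Introduction

Genetic programming is usually explained by the building block hypothesis: useful fragments of programs arise in different individuals, and crossover puts them together [10, 13]. Schema theorems were developed to support this explanation. They describe a single generation, however, and do not say whether the fragments are ever assembled or how long this takes.

Poli and Langdon [23] introduced one-point crossover for trees, which exchanges only subtrees that occupy the same place in both parents. They proved a schema theorem for it and argued that a run has two phases, a competition between shapes followed by a competition within the winning shape. They ended by suggesting that the building block hypothesis might be true for this form of GP.

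In this paper we read the hypothesis as a statement about complete runs: *if fitness is a sum of contributions of building blocks, then GP finds the best combination in time polynomial in the number of blocks.* The contributions may have any signs and sizes, so the problem may be deceptive and have many local optima. GP sees only the fitness of complete programs. We obtain four results, for integer-valued fitness.

1. If blocks are single nodes in context, the hypothesis holds when offspring compete only with their own parents. This rule keeps no record of blocks (Theorem 7).
2. If blocks overlap, as short schemata do, the hypothesis holds for the original operators of [23] when the best instance of every block is retained (Theorem 9).
3. Both systems, the first with strict crossover, find optimal decision trees of bounded depth on arbitrary data. They therefore learn such trees under any distribution and with arbitrary label noise (Corollary 11).
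4. The hypothesis is false for the generational system of [23], even for single-node blocks. On a constructed instance, no fitness-monotone selection scheme above a small minimum pressure repairs it unless the population is superpolynomially large (Theorem 13).

Section 2 reviews earlier work. Sections 3 and 4 define building blocks and the algorithms. The four results are derived in Sections 5 to 8. We discuss them in Section 9 and conclude in Section 10.

## 2 Previous Work on Building Blocks

### 2.1 Schema theories

O'Reilly and Oppacher [20] showed why a schema theorem for standard GP gives little support to a building block hypothesis. The lower bound of [23] was later made exact by Poli [21], who extended to trees the work of Stephens and Waelbroeck on strings [24]. Exact equations identify the schemata from which a given schema is created. They do not bound the time a finite population needs to find a good program.

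### 2.2 Runtime analysis

On strings, crossover provably helps to combine blocks for particular functions, such as royal roads [25, 26]. For GP, the survey [15] covers structural problems, the MAX problem, linear functions with weights $\pm1$, conjunctions and parity, mostly for hill-climbers without crossover. It also covers geometric semantic GP, whose operators are designed to act on program outputs. A concatenation crossover has been analysed on variants of MAJORITY [14], and recent work treats Cartesian GP on conjunctions and MAX [3, 4]. Each of these analyses concerns a specific family of targets. We know of no earlier guarantee of global optimality for tree-based one-point crossover on a class as wide as decision tree learning.

### 2.3 Gene invariance

Culberson's gene invariant genetic algorithm [2] lets a pair of offspring replace their parents, so that genetic material is rearranged and never lost. Our first selection rule is a simple version of his. What is new is the proof that on trees it reaches the best available program in polynomial time.

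### 2.4 Dynamic programming

Optimal decision trees of bounded depth, and optima of sums of short functions on strings, can be computed by recursion and dynamic programming [9, 17, 27]. On strings, the terms of such a sum can also be recovered by probing the fitness function [12]. We do not improve on these specialised methods.

Evolutionary algorithms can imitate dynamic programming if individuals encode partial solutions, each with its own objective value [5, 6]. Our second selection rule is related to this work and to MAP-Elites [18]. In our setting only complete programs can be evaluated, and the value of a part is never observed.

## 3 Definition of Building Block for GP

Let $\mathcal P$ be a finite set of functions and terminals, divided into *types*. Primitives of the same type must have the same arity. Two choices matter:

- With *arity types*, all primitives of one arity form a type. This gives the operators of [23].
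- With *strict types*, each function is a type of its own and the terminals form one further type. This gives strict one-point crossover [22].

**Definition 1 (Context).** *The* context *of a node is the sequence $(\tau_1,i_1,\dots,\tau_j,i_j)$ listing the types of its proper ancestors, from the root down, and the argument followed at each. The root has the empty context $\varepsilon$.*

Contexts form a tree in which $c$ is the parent of $(c,\tau,i)$. We write $c'\succeq c$ if $c'$ is $c$ or a descendant of $c$. A program $x$ has at most one node with a given context $c$. If it has one, we write $c\in x$ and denote its label by $x(c)$. Otherwise $x(c)=\bot$.

**Definition 2 (Building block).** *A* neighbourhood system *assigns to each context $c$ a finite connected set of contexts $N(c)$ containing $c$, in such a way that $\{c: w\in N(c)\}$ is connected for every context $w$. For $c\in x$, the* block *$\beta_c(x)$ of $x$ at $c$ consists of $c$ and the restriction of $x$ to $N(c)$.*

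We use three systems:

- *node blocks*, where $N(c)=\{c\}$;
- *path blocks*, where $N(c)$ consists of $c$ and its ancestors;
- *blocks of radius $k$*, where $N(c)$ consists of the contexts within $k$ links of $c$.

**Definition 3 (Additive fitness).** *A fitness function $F$ is* additive *for a neighbourhood system if there is a real function $g$ on blocks such that*
$$F(x)=\sum_{c\in x} g(\beta_c(x)).$$
*We write $V_c(x)$ for the part of this sum taken over the contexts $c'\succeq c$.*

Two classes of problems motivate the definition.

**Sums of short schemata.** Call a set of pairs (context, label) a *pattern*. Its defining length is the number of links in the smallest connected set containing its contexts. A weighted sum of indicator functions of patterns of defining length at most $k$ is additive for blocks of radius $k$: we charge each pattern to one of its contexts, and a constant term to the root.

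When all programs have the same shape, patterns are exactly the schemata of [23]. In general a pattern leaves the rest of the shape free, like the hyperschemata of [21]. This freedom is needed, since a fixed-shape schema of order zero can already single out one shape among exponentially many.

**Branching programs.** Suppose that each function evaluates exactly one of its arguments and returns its value. The choice of argument may depend on the input and on earlier side effects. Each fitness case then follows one path from the root to a leaf. Whether it follows a given path, and what it scores if it does, depend only on that path and its labels. The total score is therefore additive for path blocks. With strict types it is even additive for node blocks, because the context of a leaf records the labels above it. Examples are classification trees, regression trees and finite-horizon controllers tested on fixed scenarios, with or without a penalty for each node.

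## 4 Genetic Operators and Selection Rules

The *common region* of two programs is the set of non-empty contexts present in both. *One-point crossover* chooses one of these uniformly and exchanges the subtrees rooted there. If the common region is empty it changes nothing. When only one offspring is required, we take the one with the root of the first parent.

*Point mutation* selects each node independently with probability $p_m$. A selected node receives a uniformly chosen different label of the same type, if there is one.

A program is *reachable* if some sequence of these operations constructs it from the initial programs, each of which may be used repeatedly.

**Lemma 4 (Reachable programs).** *A program $x$ is reachable if and only if, for every $c\in x$, some initial program has a node with context $c$ and the type of $x(c)$.*

*Proof.* Neither operator changes the context or the type of a node, so the condition is necessary. Conversely, start from an initial program with the right type at the root, and visit the other contexts of $x$ in order of depth. Each is present in the current program when it is visited. Crossover there with a suitable initial program gives it the right type and leaves the contexts already visited unchanged. Mutation then corrects the labels. ∎

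The number of reachable programs can be exponential in the size of the initial population. Throughout, $S\ge2$ is an upper bound on the number of nodes in a reachable program. By Lemma 4, no reachable program has more nodes than the whole initial population. We assume that $F$ takes integer values in $[0,R]$ on reachable programs, with $R\geq1$. Both of the following rules use $p_m=1/S$.

**Definition 5 (Selection rules).**

*Under* conservative replacement *the population has $M\ge2$ members. Each step is one of the following, with probability $1/2$ each.*

- *Cross two distinct, uniformly chosen members. The two offspring replace the two parents if the better offspring is strictly fitter than both parents.*
- *Mutate a uniformly chosen member. The offspring replaces it if it is strictly fitter.*

*Under* block elitism *the population has one entry for each block seen so far. This entry, the* champion *of the block, is a fittest program seen so far that contains it. In each step a parent is chosen with probability proportional to $R+F$. With probability $1/2$ it is crossed with a second parent, chosen independently in the same way. The result is mutated and evaluated, and the champions are updated.*

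A step costs at most two fitness evaluations.

We shall use the multiplicative drift theorem [7]. If a process $X_t$ takes non-negative integer values, $X_0\le B$ with $B\ge1$, and $E[X_{t+1}\mid\text{history}]\le(1-\gamma)X_t$, then the expected time to reach $0$ is at most $(1+\ln B)/\gamma$.

## 5 Building Block Theorem for Conservative Replacement

In this section $F$ is additive for node blocks, so a node with context $c$ and label $a$ contributes $g(c,a)$. Let $n(c,\tau)$ be the number of nodes in the population with context $c$ and type $\tau$. These numbers never change. Moreover, crossover conserves the total fitness of the two programs involved.

### 5.1 Effect of Point Mutation

Let $g^*(c,\tau)=\max_{a\in\tau}g(c,a)$. The *deficit* of a node with context $c$ and label $a\in\tau$ is $g^*(c,\tau)-g(c,a)$. Let $\Lambda$ be the sum of the deficits of all nodes in the population. The total deficit of one member is the difference between two fitness values, so $\Lambda$ is an integer in $[0,MR]$.

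Crossover leaves $\Lambda$ unchanged, and an accepted mutation lowers it by the gain in fitness. Let $q$ be the largest number of primitives in a type. Consider a node with positive deficit. With probability at least
$$\frac12\cdot\frac1M\cdot\frac1S\Big(1-\frac1S\Big)^{S-1}\frac1q\ \ge\ \frac1{2eqMS}$$
a step mutates this node alone and gives it a best label, and this mutation is accepted. Summing over the nodes, the expected decrease of $\Lambda$ is at least $\Lambda/(2eqMS)$. So $\Lambda$ reaches $0$ after at most
$$2eqMS\,(1+\ln(MR)) \tag{1}$$
steps in expectation. From then on every node contributes $g^*(c,\tau)$ and no mutation is accepted.

### 5.2 Effect of One-point Crossover

Assume now that $\Lambda=0$. Rank the members by decreasing fitness, breaking ties arbitrarily, and let $X_c$ be the list of the members containing $c$, in this order. Put
$$I_c=\sum_{x\text{ before }y\text{ in }X_c}\max\{0,\,V_c(y)-V_c(x)\},\qquad I=\sum_c I_c .$$
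Thus $I$ measures the extent to which lower-ranked programs hold better subtrees. Note that $I_\varepsilon=0$.

A *$k$-packing at $c$* is a list of $k$ subtrees, each rooted at context $c$, which together contain at most $n(c',\tau)$ nodes of each context $c'$ and type $\tau$. The subtrees need not occur in the population. The value of the packing is the sum of $g^*$ over all its nodes. For $0\le k\le|X_c|$, let $\mathrm{opt}_c(k)$ be the largest such value, and let $\mathrm{cur}_c(k)$ be the sum of $V_c$ over the first $k$ members of $X_c$. The subtrees of those members form a packing, so $\mathrm{cur}_c(k)\le\mathrm{opt}_c(k)$.

**Lemma 6 (Packing inequality).** *For every context $c$ and $0\le k\le |X_c|$,*
$$\mathrm{opt}_c(k)\le \mathrm{cur}_c(k)+\sum_{c'\succeq c}I_{c'} .$$

*Proof.* We use induction from the deepest contexts in the population upwards. Take a best $k$-packing at $c$, and let $k_\tau\le n(c,\tau)$ be the number of its subtrees with a root of type $\tau$. The $i$-th arguments of these subtrees form a $k_\tau$-packing at $(c,\tau,i)$. By induction,
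$$\mathrm{opt}_c(k)\le\sum_\tau\Big[k_\tau\, g^*(c,\tau)+\sum_i \mathrm{cur}_{(c,\tau,i)}(k_\tau)\Big]+\sum_{c'\succeq c,\ c'\neq c}I_{c'} .$$
The list $X_{(c,\tau,i)}$ is the same for every $i$: it consists of the members with type $\tau$ at $c$. So the term in brackets is the sum of $V_c$ over the first $k_\tau$ of these members. This is also true when $\tau$ is a type of terminals. The sum over $\tau$ therefore equals $\sum_{y\in Y}V_c(y)$ for a set $Y$ of $k$ members of $X_c$.

Let $Z$ be the set of the first $k$ members of $X_c$. Pair the elements of $Z\setminus Y$ with those of $Y\setminus Z$. In each pair the element of $Z$ comes first in $X_c$, so
$$\sum_{y\in Y}V_c(y)-\sum_{x\in Z}V_c(x)\le I_c .\qquad∎$$

We measure the state of the whole population by
$$\Psi=\sum_{k=1}^M\big(\mathrm{opt}_\varepsilon(k)-\mathrm{cur}_\varepsilon(k)\big).$$
Here $\mathrm{cur}_\varepsilon(k)$ is the sum of the $k$ largest fitness values in the population. The number $\mathrm{opt}_\varepsilon(k)$ is constant in time and is the total fitness of $k$ reachable programs. Hence $\Psi$ is an integer in $[0,M^2R]$. Lemma 6 gives
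$$\Psi\le MI. \tag{2}$$

Consider an accepted crossover between $x$ and a lower-ranked member $y$. Their total fitness is conserved and their maximum increases, so the new fitness values are $F(x)+\Delta$ and $F(y)-\Delta$ for some $\Delta>0$. Put the better offspring in the place of $x$ and the other in the place of $y$. The first $k$ places of the old ranking never include $y$ without $x$. So no $\mathrm{cur}_\varepsilon(k)$ decreases, and for $k$ equal to the old rank of $x$ it increases by at least $\Delta$. Thus $\Psi$ falls by at least $\Delta$.

Each positive term $\Delta=V_c(y)-V_c(x)$ of $I$ corresponds to such a crossover, namely that of $x$ and $y$ at $c$. Different terms give different crossovers, and each is performed with probability at least $1/(M^2S)$. By (2), the expected decrease of $\Psi$ in one step is at least
$$\frac{I}{M^2S}\ \ge\ \frac{\Psi}{M^3S}. \tag{3}$$

### 5.3 Theorem

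By Lemma 4, $\mathrm{opt}_\varepsilon(1)$ is the largest fitness of a reachable program. When $\Psi=0$ the population contains such a program. Combining (1) and (3) with the drift theorem gives the following.

**Theorem 7 (Building Block Theorem).** *Let $F$ be additive for node blocks, with integer values in $[0,R]$. From any initial population of $M\ge2$ programs, GP with one-point crossover, point mutation and conservative replacement finds a fittest reachable program after an expected number of steps at most*
$$2eqMS\,(1+\ln(MR))+M^3S\,(1+\ln(M^2R)).$$

## 6 Building Block Theorem for Overlapping Blocks

When blocks overlap, crossover can destroy them and total fitness is no longer conserved. In this section $F$ is additive for an arbitrary neighbourhood system, and GP uses block elitism for that system.

Let $K$ be the number of blocks that occur in reachable programs, and fix a fittest reachable program $x^*$. Each champion is chosen as a parent with probability at least $1/(2K)$. Put
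$$\pi=\frac1{32K^2S}.$$
A specified crossover of two champions, followed by no mutation, has probability at least $(2K)^{-2}\cdot\frac12\cdot\frac1S\cdot\frac14=\pi$. A specified change of one label of a champion, without crossover, has probability at least $(2K)^{-1}\cdot\frac12\cdot(eSK)^{-1}\ge\pi$. Here we used that the labels available at a node give different blocks, so there are at most $K$ of them.

### 6.1 Creation of Blocks

Fix $c\in x^*$, and list the contexts of $N(c)$ that are present in $x^*$ as $w_1,\dots,w_r$, in order of depth. Because $N(c)$ is connected, $w_1$ is $c$ or an ancestor of $c$, and every other element of $N(c)$ has its parent in $N(c)$. The label of a node determines which children it has. So a program that agrees with $x^*$ on $w_1,\dots,w_r$ agrees with it on all of $N(c)$.

Give each block at $c$ a score. If it agrees with $x^*$ on $w_1,\dots,w_j$, with $j$ maximal, its score is $2j$, plus one if $j<r$ and it has the right type at $w_{j+1}$. By Lemma 4 some block at $c$ is present from the start. Let $h$ be the champion of a block at $c$ with the highest score so far, and suppose that $j<r$. The context $w_{j+1}$ is present in $h$, since it is $w_1$ or its parent has the right label. There are two cases.

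- If $h$ has the right type at $w_{j+1}$, one point mutation raises the score.
- Otherwise $w_{j+1}$ is not a proper ancestor of $c$, because $c$ records the types of its ancestors. Nor is it the root: that would force $c=\varepsilon$ and a score of zero, whereas some initial program has the right type at the root. By Lemma 4 some champion has the right type at $w_{j+1}$. Crossing $h$ with it there keeps $c$ present, leaves $w_1,\dots,w_j$ unchanged, and raises the score.

The highest score at $c$ never decreases and is at most $2S$. There are at most $S$ contexts in $x^*$. So every block of $x^*$ has a champion after at most
$$2S^2/\pi \tag{4}$$
steps in expectation.

### 6.2 Assembly of Blocks

From now on let $h_c$ be the current champion of $\beta_c(x^*)$. For a link of $x^*$ from $v$ to its child $u$, let $o_{vu}$ be the offspring that takes the subtree at $u$ from $h_u$ and everything else from $h_v$. Let $\deg(c)$ be the number of links of $x^*$ that meet $c$.

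**Lemma 8 (Assembly identity).** *The program $o_{vu}$ contains both $\beta_v(x^*)$ and $\beta_u(x^*)$, and*
$$F(x^*)=\sum_{\text{links }vu}F(o_{vu})-\sum_{c\in x^*}(\deg(c)-1)\,F(h_c).$$

*Proof.* The link $vu$ divides the tree of contexts into two sides. Let $c\in o_{vu}$, and suppose that $w\in N(c)$ lies on the other side from $c$. The set $\{c':w\in N(c')\}$ is connected and contains $c$ and $w$, so it contains $u$ and $v$. Hence $h_u(w)=x^*(w)=h_v(w)$. It follows that every node of $o_{vu}$ has the same block as in the parent which supplied it. This proves the first claim, and it gives
$$F(o_{vu})=F(h_v)-V_u(h_v)+V_u(h_u).$$

Sum this over the links and collect the terms involving $h_c$, where $c$ has $j$ children $u$. We have $V_c(h_c)-\sum_uV_u(h_c)=g(\beta_c(x^*))$. If $c\ne\varepsilon$, the terms therefore add up to $jF(h_c)+g(\beta_c(x^*))$. If $c=\varepsilon$, the term $V_c(h_c)=F(h_c)$ is missing, and they add up to $(j-1)F(h_c)+g(\beta_c(x^*))$. In both cases the coefficient of $F(h_c)$ is $\deg(c)-1$. ∎

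Let $\gamma_{vu}=\max\{0,\ F(o_{vu})-F(h_v),\ F(o_{vu})-F(h_u)\}$. Fix $c\in x^*$ and assign each link to its end nearer to $c$. Then $c$ receives $\deg(c)$ links, and every other context $c'$ receives $\deg(c')-1$. So Lemma 8 gives
$$F(x^*)-F(h_c)\le\sum_{\text{links }vu}\gamma_{vu}. \tag{5}$$

The integer $\Phi=\sum_{c\in x^*}(F(x^*)-F(h_c))$ lies in $[0,SR]$ and never increases. Producing $o_{vu}$ lowers it by at least $\gamma_{vu}$, and different links use different crossover points. By (5), the expected decrease of $\Phi$ in one step is at least $\pi\sum\gamma_{vu}\ge\pi\Phi/S$.

### 6.3 Theorem

Adding (4) to the drift bound for $\Phi$ gives the following.

**Theorem 9 (Building Block Theorem for Overlapping Blocks).** *Let $F$ be additive for a neighbourhood system, with integer values in $[0,R]$. From any non-empty initial population, GP with one-point crossover, point mutation and block elitism for that system finds a fittest reachable program after an expected number of steps at most*
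$$32K^2S^2\,\big(2S+1+\ln(SR)\big).$$

Suppose that the initial population has $C$ nodes in all, and that at most $W$ nodes of a program lie within $k$ links of any one node. A block of radius $k$ is determined by its context and the labels of these nodes, so $K\le C|\mathcal P|^W$. The number $W$ is bounded in terms of $k$ and the largest arity.

**Corollary 10 (Short schemata).** *Fix $k$ and the largest arity. Let $F$ be any weighted sum of patterns of defining length at most $k$, with integer values in $[0,R]$. With the operators of [23] and block elitism of radius $k$, GP finds a fittest reachable program in an expected number of steps polynomial in $C$, $|\mathcal P|$ and $\log R$.*

## 7 Learning Decision Trees

Consider $m\ge2$ examples, each with $n\ge2$ Boolean attributes and one of two classes. The function set has one binary test for each attribute, and the two terminals are the classes. Fitness is the number of correctly classified examples. Nothing is assumed about the data.

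We seek a most accurate tree with at most $d\ge1$ tests on each path. Any such tree can be padded to a full tree of depth $d$, which has $S=2^{d+1}-1$ nodes. Decision trees are branching programs in the sense of Section 3, so both theorems apply.

For Theorem 7 we use strict types and draw $M$ full trees with uniformly random labels. Each pair (context, type) of a fixed optimal full tree occurs in a random tree with probability at least $n^{-d}$. So the optimum is reachable with probability at least $1-S\exp(-Mn^{-d})$.

For Theorem 9 we use arity types and path blocks. Every full tree is reachable from any one full tree, and $K\le3(2n)^d$.

**Corollary 11 (Optimal decision trees).** *For every data set the following hold.*

*(a) Let $0<\eta<1$ and start from $M=\lceil n^d\ln(S/\eta)\rceil$ random full trees. With probability at least $1-\eta$ over the initial population, GP with strict types and conservative replacement finds a most accurate tree of depth at most $d$ in $O(M^32^d\log(Mm))$ expected steps.*

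*(b) Start from any one full tree. With the operators of [23] and elitism for path blocks, GP finds such a tree in $O((32n^2)^d\log m)$ expected steps.*

There are at most $(n+2)^S$ trees of depth at most $d$. Suppose that the examples are drawn independently from any distribution on attributes and classes, and that
$$m\ge2\epsilon^{-2}\big(S\ln(n+2)+\ln(2/\eta)\big).$$
By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ every tree has a training error within $\epsilon/2$ of its true error. The tree found by GP is then within $\epsilon$ of the best true error at depth $d$. In other words, both systems are agnostic PAC learners for decision trees of depth $d$.

An exponent linear in $d$ is probably unavoidable, as the following standard reduction shows (compare [19]). Given a graph on $n$ vertices, take the zero vector as a negative example and the indicator vectors of the closed neighbourhoods as positive examples. A perfect tree of depth $d$ exists exactly when the graph has a dominating set of size at most $d$: consider the attributes tested on the path of the zero vector. Under the Exponential Time Hypothesis, that problem has no algorithm running in time $f(d)\,n^{o(d)}$ for any function $f$ [1]. For randomised algorithms one assumes the randomised form of the hypothesis.

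## 8 Failure of Generational Selection

In *generational GP* each of the $M$ members of the next population is produced independently. A first parent is drawn from a distribution $w_t$ on the current members. With probability $p_c$ it is crossed with a second parent, drawn independently from $w_t$. The result then undergoes point mutation. We use arity types. The system of [23] is the case in which $w_t$ is proportional to fitness.

We allow $w_t$ to depend on the whole history of the run. We call the scheme *monotone* if $F(x)\ge F(y)$ always implies $w_t(x)\ge w_t(y)$.

### 8.1 The Problem

Let $L$ be large. There are three attributes, $\mathtt A\in\{1,\dots,L\}$, $\mathtt B\in\{0,1\}$ and $\mathtt C\in\{0,1,2\}$. For each $j\le L$ and $b\in\{0,1\}$ there are two examples of class $\kappa=(j+b)\bmod2$, namely $(j,b,\kappa)$ and $(j,b,2)$.

The functions are the tests of $\mathtt A$, $\mathtt B$ and $\mathtt C$, with arities $L$, $2$ and $3$. The single terminal predicts the majority class of the examples that reach it. Fitness is the number of correct predictions, out of $4L$. All arities differ, so $F$ is additive for node blocks. The problem is purely one of shape, and point mutation has nothing to change.

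Two kinds of programs will occur.

- The *stump* tests $\mathtt C$ and stops. Its fitness is $3L$.
- A *table* $x\in\{0,1\}^L$ tests $\mathtt A$. Its $j$-th argument is a leaf if $x_j=0$, and a test of $\mathtt B$ with two leaves if $x_j=1$. Its fitness is $2L+2|x|$, where $|x|$ is the number of ones. The all-ones table is perfect.

Each initial member is independently a stump with probability $1/2$. Otherwise it is a table whose bits are independently $1$ with probability $1/L$.

An offspring is a table exactly when its first parent is. Two tables $x$ and $y$ have $L+2|x\wedge y|$ possible crossover points. Each of the $L$ upper points copies one bit of $y$ into $x$, and the others change nothing.

A scheme has *pressure* $\delta\in(0,1]$ if, whenever the tables form a fraction $u$ of the population and all have $|x|<L/16$, their total selection probability is at most $u(1-\delta(1-u))$. Fitness proportionate selection has pressure $1/5$, since the stump is then at least $1.4$ times as fit as any table. Tournament selection with tournaments of size at least two has pressure $1$.

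Put
$$\ell=L^{1/4}/100,\qquad \omega=8\ell\sqrt L .$$
In Sections 8.2 to 8.4 the scheme is monotone with pressure $\delta$, and we assume $L\le M\le e^\ell$ and $\delta M\ge100\ell$. We call an event *negligible* if its probability is $O(e^{-\ell})$.

Let $m_t$ be the number of tables in generation $t$, and $z_t$ their total selection probability. Given the past, $m_{t+1}$ is binomial with parameters $M$ and $z_t$. Let $P_t$ be the mean of $|x|$ over the tables, and $Q_t$ the corresponding mean weighted by $w_t$. We define a reference level by
$$\alpha_0=0,\qquad \alpha_{t+1}=\alpha_t+r_t(Q_t-\alpha_t),\qquad r_t=p_cz_t/L .$$
If $z_t=0$ we set $Q_t=\alpha_t$; the tables then die out in the next generation.

Generation $t$ is *regular* if $1\le m_t\le3M/4$ and every table satisfies both $|x|<L/16$ and $\big||x|-\alpha_t\big|\le\omega$. Let $T$ be the first generation that is not regular, or $M$ if that is smaller. We shall show that $m_T\geq1$ is negligible.

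By Chernoff bounds, outside a negligible event we have $m_0\le5M/8$ and $|x|\le\omega/2$ for every initial table. We condition on such an initial population. All one-step expectations below are conditional on the past and are taken at times $t<T$.

### 8.2 Effect of Selection

We have $Mz_t\le(1-\delta/4)m_t$. With $\gamma=\delta/8$ this gives
$$E\,e^{\gamma m_{t+1}}\le\exp\big((e^\gamma-1)Mz_t\big)\le e^{\gamma m_t}.$$
By optional stopping and Markov's inequality, $\Pr\{m_T>3M/4\}\le e^{-\delta M/64}$. The bound on $Mz_t$ also gives $\Pr\{T=M,\ m_T\ge1\}\le M(1-\delta/4)^M$. Both events are negligible.

For $t<T$ the stumps are the fittest members. Let $\rho_t$ be $M$ times the selection probability of one stump. By monotonicity, $\rho_t\ge1$ and $Mw_t(x)\le\rho_t$ for every member $x$. Put $\Pi_t=\rho_0\cdots\rho_{t-1}$, with $\Pi_0=1$.

A binomial variable $X$ with mean $\mu>0$ satisfies $E[1/(X+1)]\le1/\mu$. The number of stumps $D_t=M-m_t$ is at least $M/4$, and $D_{t+1}$ is binomial with mean $\rho_tD_t$. Therefore
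$$E\,\frac{\Pi_{t+1}}{D_{t+1}+1}\le\frac{\Pi_t}{D_t}\le\Big(1+\frac4M\Big)\frac{\Pi_t}{D_t+1}.$$
Since $T\le M$, it follows that $E\,\Pi_T\le e^4(M+1)/(D_0+1)\le4e^4$. So the event $\Pi_T>e^\ell$ is negligible.

### 8.3 Effect of One-point Crossover

We show next that all tables stay close to the reference level. Consider an offspring whose first parent is the table $x$, and let $\xi\in\{-1,0,1\}$ be the change in the number of ones. Then $\Pr\{\xi\ne0\}\le r_tL$, and
$$E\,\xi=p_c\sum_{\text{tables }y}w_t(y)\,\frac{|y|-|x|}{L+2|x\wedge y|}. \tag{6}$$
In a regular generation $\big||y|-|x|\big|\le2\omega$ and $2|x\wedge y|\le L/8$. So $E\,\xi$ differs from $r_t(Q_t-|x|)$ by at most $r_t\omega/4$.

Let $a=|x|-\alpha_t$, and let $a'=a+\xi-r_t(Q_t-\alpha_t)$ be the corresponding deviation of the offspring. Using $|r_t(Q_t-\alpha_t)|\le r_tL\le1$, we obtain
$$|E(a'-a)+r_ta|\le r_t\omega/4,\qquad E(a'-a)^2\le4r_tL,\qquad|a'-a|\le2 .$$

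Put $\lambda=L^{-1/2}$, so that $\lambda\omega=8\ell$. If $|a|\ge\omega/2$, Taylor's formula gives, for large $L$,
$$E\cosh\lambda a'\le\cosh\lambda a-2\ell r_t|\sinh\lambda a|+3r_t\cosh\lambda a\le\cosh\lambda a .$$
If $|a|<\omega/2$, then $\cosh\lambda a'\le2e^{4\ell}$. Now define
$$Y_t=\Pi_t^{-1}\sum_{\text{tables }x}\cosh\big(\lambda(|x|-\alpha_t)\big).$$
Each table is a first parent at most $\rho_t$ times in expectation, so $E\,Y_{t+1}\le Y_t+2Me^{4\ell}$. As $Y_0\le Me^{4\ell}$ and $T\le M\le e^\ell$, we get $E\,Y_T\le3e^{6\ell}$.

If $\Pi_T\le e^\ell$ and some table of generation $T$ deviates from $\alpha_T$ by more than $\omega$, then $Y_T\ge e^{7\ell}/2$. Such a deviation is therefore negligible.

### 8.4 Cost of Improvement

Because the tables are so alike, selection can improve their mean only by discarding many of them. This is a form of Haldane's cost of selection [11]; the scale $\sqrt L$ for progress under recombination is also familiar [16]. To include the generations in which few tables remain, we need one estimate.

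**Lemma 12.** *If $X$ is binomial with parameters $M\ge2$ and $z\le3/4$, and $\mu=Mz$, then*
$$E\big[\sqrt X\,e^{1/(200X)};\ X\ge1\big]\le\sqrt\mu .$$

*Proof.* If $\mu<1$, then $\Pr\{X\ge1\}\le1-(1-1/M)^M\le3/4$. By the Cauchy–Schwarz inequality the left side is at most $e^{1/200}\sqrt{3\mu/4}\le\sqrt\mu$.

Let $\mu\ge1$. For $v\ge0$, Taylor's formula gives
$$\sqrt v\le1+\tfrac12(v-1)-\tfrac18(v-1)^2+\tfrac1{16}(v-1)^3 .$$
The variable $X/\mu$ has variance $(1-z)/\mu$ and third central moment $(1-z)(1-2z)/\mu^2\le(1-z)/\mu$. Hence $E\sqrt X\le\sqrt\mu-1/(64\sqrt\mu)$. The exponential factor adds at most
$$\tfrac1{100}E[X^{-1/2};X\ge1]\le\tfrac1{100}\sqrt{E[2/(X+1)]}\le\frac{\sqrt2}{100\sqrt\mu}<\frac1{64\sqrt\mu}.\qquad∎$$

Let $\theta=1/(20\omega)$ and
$$U_t=\sqrt{m_t/\Pi_t}\;e^{\theta P_t},$$
with $U_t=0$ if $m_t=0$. We claim that $E\,U_{t+1}\le U_t$. This is clear if $z_t=0$, so assume $z_t>0$.

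Put $s_x=Mw_t(x)/\rho_t\in[0,1]$, and let $\bar s$ be its mean over the tables. Then $Mz_t=\rho_tm_t\bar s$. Since $\sum_xs_x(Q_t-|x|)=0$,
$$Q_t-P_t=\frac1{m_t}\sum_x(1-s_x)(Q_t-|x|)\le2\omega(1-\bar s).$$
Consequently $e^{\theta(Q_t-P_t)}\le e^{(1-\bar s)/10}\le\bar s^{-1/2}$.

Given $m_{t+1}\geq1$, the new tables are independent and identically distributed. Their expected number of ones is exactly $Q_t$, because the average of (6) with weights $w_t(x)$ vanishes by antisymmetry. Their numbers of ones lie in an interval of length $2\omega+2\le4\omega$. Hoeffding's lemma gives
$$E\big[e^{\theta P_{t+1}}\mid m_{t+1}\big]\le e^{\theta Q_t}\,e^{1/(200m_{t+1})}.$$
As $z_t\le3/4$, Lemma 12 now proves the claim:
$$E\,U_{t+1}\le\sqrt{\frac{\rho_tm_t\bar s}{\Pi_{t+1}}}\;e^{\theta Q_t}\le U_t .$$

It follows that $E\,U_T\le U_0\le e^{\ell/2+\theta\omega/2}$. Suppose that $\Pi_T\le e^\ell$, that all tables of generation $T$ are within $\omega$ of $\alpha_T$, and that one of them has $|x|\ge L/16$. Then $P_T\ge L/16-2\omega$, so
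$$U_T\ge e^{-\ell/2+\theta L/16-2\theta\omega}.$$
Since $\theta L/16>3\ell$ and $\theta\omega=1/20$, Markov's inequality shows that this event is negligible.

### 8.5 Theorem

We have now excluded every way of stopping with $m_T\ge1$. So, outside a negligible event, the tables die out by generation $M$ and none of them ever has $|x|\ge L/16$. After that the population contains only stumps.

It remains to consider $M<L$. Given which initial members are tables, each position is zero in all of them with probability at least $(1-1/L)^L\ge1/4$, independently of the other positions. The perfect table is then reachable with probability at most $(3/4)^L$.

For comparison, take $M=\lceil4L\ln L\rceil$. The perfect table is reachable with probability at least $1-L(1-1/(2L))^M\ge1-1/L$, and Theorem 7 applies with $S=3L+1$. We have proved the following.

**Theorem 13 (Failure of Generational Selection).** *Consider the problem and initialisation of Section 8.1, and let $\ell=L^{1/4}/100$.*

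*(a) Run generational GP with any $p_c$ and $p_m$, any population size $M\le e^\ell$, and any monotone selection scheme with a pressure $\delta$ such that $\delta\max\{M,L\}\ge L^{1/4}$. The probability that a perfect classifier ever appears is $O(e^{-\ell})$, with an absolute constant. If $M\ge L$, then with probability $1-O(e^{-\ell})$ no program ever has accuracy above $3/4$.*

*(b) With conservative replacement and $M=\lceil4L\ln L\rceil$, with probability at least $1-1/L$ over the initial population, GP finds a perfect classifier in $O(L^4\log^4L)$ expected steps.*

## 9 Discussion

### 9.1 The two competitions

Poli and Langdon expected shapes to compete first and their contents afterwards. Theorem 13 shows the danger in settling the upper part of the tree first. The choice between stump and table is made before the subtrees of the tables have been improved.

Weakening selection does not help. It slows the loss of the tables, but it slows their improvement in proportion. The theorem covers pressures as small as $L^{1/4}/M$, which is within a factor $L^{1/4}$ of the scale $1/M$ of genetic drift.

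### 9.2 Interpretation

Under conservative replacement no pair (context, type) ever becomes more frequent. Selection changes only which nodes are found together. A poor program can keep a promising upper part while its subtrees improve, and can later pass the finished subtree to a fitter program. Lemma 6 shows that some such exchange is available until the population is optimally arranged.

The exponential spread of fit schemata is therefore not needed for assembling building blocks, and in Section 8 it is what prevents assembly. The proof of Theorem 7 also matches the suggestion in [23] that there are two kinds of building blocks: mutation settles the labels within each type, and crossover settles the arrangement of types.

### 9.3 Limitations

The positive results require additivity. General arithmetic expressions and Boolean formulae are not additive for small neighbourhoods, so the theorems give no useful bound for them. Block elitism must be given the neighbourhood system, although it needs no knowledge of the contributions.

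The negative result uses a function of large arity and an initial distribution chosen for the purpose. It refutes a general guarantee for generational GP. It does not say how often the failure occurs with the usual initialisation methods, and it does not cover non-monotone schemes such as fitness sharing.

## 10 Conclusions

For additive fitness functions, one-point crossover and point mutation are sufficient to assemble the best reachable program in polynomial time, provided that selection preserves the blocks. Competition between offspring and their parents achieves this for node blocks, and keeping one champion for each block achieves it for overlapping ones. This gives GP a worst-case guarantee for learning decision trees of bounded depth. The generational selection described by the schema theorem admits no such guarantee for additive problems.

It remains open whether a rule that keeps no record of blocks can handle overlapping ones, and whether familiar niching methods [8] preserve enough blocks to give similar theorems.

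## References

[1] J. Chen, X. Huang, I. A. Kanj and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72(8):1346–1367, 2006.

[2] J. C. Culberson. Genetic invariance: a new paradigm for genetic algorithm design. Technical Report TR 92-02, University of Alberta, 1992.

[3] D.-C. Dang, R. Kalkreuth and A. Opris. Runtime analysis of Cartesian genetic programming in evolving Boolean functions. arXiv:2606.15923, 2026.

[4] D.-C. Dang, R. Kalkreuth and A. Opris. Runtime analysis of Cartesian genetic programming on Max: a proven exponential speedup. arXiv:2611.16013, 2026.

[5] B. Doerr, A. Eremeev, F. Neumann, M. Theile and C. Thyssen. Evolutionary algorithms and dynamic programming. *Theoretical Computer Science*, 412(43):6020–6035, 2011.

[6] B. Doerr, E. Happ and C. Klein. Crossover can provably be useful in evolutionary computation. *Theoretical Computer Science*, 425:17–33, 2012.

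[7] B. Doerr, D. Johannsen and C. Winzen. Multiplicative drift analysis. *Algorithmica*, 64(4):673–697, 2012.

[8] A. E. Eiben and J. E. Smith. *Introduction to Evolutionary Computing*. Springer, second edition, 2015.

[9] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation*, 82(3):231–246, 1989.

[10] D. E. Goldberg. *Genetic Algorithms in Search, Optimization, and Machine Learning*. Addison-Wesley, 1989.

[11] J. B. S. Haldane. The cost of natural selection. *Journal of Genetics*, 55:511–524, 1957.

[12] R. B. Heckendorn and A. H. Wright. Efficient linkage discovery by limited probing. *Evolutionary Computation*, 12(4):517–545, 2004.

[13] J. H. Holland. *Adaptation in Natural and Artificial Systems*. MIT Press, second edition, 1992.

[14] T. Kötzing, J. A. G. Lagodzinski, J. Lengler and A. Melnichenko. Destructiveness of lexicographic parsimony pressure and alleviation by a concatenation crossover in genetic programming. *Theoretical Computer Science*, 816:96–113, 2020.

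[15] A. Lissovoi and P. S. Oliveto. Computational complexity analysis of genetic programming. arXiv:1811.04465, 2019.

[16] D. J. C. MacKay. *Information Theory, Inference, and Learning Algorithms*, chapter 19. Cambridge University Press, 2003.

[17] D. Mehta and V. Raghavan. Decision tree approximations of Boolean functions. *Theoretical Computer Science*, 270:609–623, 2002.

[18] J.-B. Mouret and J. Clune. Illuminating search spaces by mapping elites. arXiv:1504.04909, 2015.

[19] S. Ordyniak and S. Szeider. Parameterized complexity of small decision tree learning. In *Proceedings of AAAI*, 2021.

[20] U.-M. O'Reilly and F. Oppacher. The troubling aspects of a building block hypothesis for genetic programming. In *Foundations of Genetic Algorithms 3*, pages 73–88. Morgan Kaufmann, 1995.

[21] R. Poli. Exact schema theory for genetic programming and variable-length genetic algorithms with one-point crossover. *Genetic Programming and Evolvable Machines*, 2(2):123–163, 2001.

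[22] R. Poli and W. B. Langdon. Genetic programming with one-point crossover and point mutation. Technical Report CSRP-97-13, University of Birmingham, 1997.

[23] R. Poli and W. B. Langdon. Schema theory for genetic programming with one-point crossover and point mutation. *Evolutionary Computation*, 6(3):231–252, 1998.

[24] C. R. Stephens and H. Waelbroeck. Schemata evolution and building blocks. *Evolutionary Computation*, 7(2):109–124, 1999.

[25] D. Sudholt. How crossover speeds up building block assembly in genetic algorithms. *Evolutionary Computation*, 25(2):237–274, 2017.

[26] R. A. Watson and T. Jansen. A building-block royal road where crossover is provably essential. In *Proceedings of GECCO*, 2007.

[27] A. H. Wright, R. K. Thompson and J. Zhang. The computational complexity of N-K fitness functions. *IEEE Transactions on Evolutionary Computation*, 4(4):373–379, 2000.
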